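# Efficient Metalearning When Every Task Has Its Own Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metalearning pools many small data sets from related tasks so that a new task can be learned from few examples. Suppose that the tasks are halfspaces over a shared linear map $\mathbb R^d\to\mathbb R^k$. Aliakbarpour et al. showed that about $k$ samples per task then suffice, even if every task has its own arbitrary input distribution. Their learners have no known efficient implementation.

We give a metalearner that runs in time polynomial in $d$, $k$ and $1/\varepsilon$. It reaches error $\varepsilon$ from $O(d/\varepsilon)$ tasks with $\tilde O(k/\varepsilon^3)$ samples each, and for constant $\varepsilon$ this total is optimal up to logarithmic factors. Besides realizability, we assume only that the representation is a random subspace drawn independently of the input distributions. Those distributions are arbitrary, the task classifiers are chosen adversarially, and there is no margin or diversity condition.

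Some assumption is necessary. Under subexponential hardness of Learning with Errors, worst-case polynomial-time metalearners need more than $2^{(\log d)^{1-\alpha}}$ samples from a new task when $k=(\log d)^\alpha$, for every constant $\alpha\in(0,1)$. Finally, we metalearn from exactly $k+2$ samples per task. This takes polynomial time in the random model when $k$ and $\varepsilon$ are constant, and quasi-polynomial time in the worst case when $k$, $\log(1/\varepsilon)$ and the bit precision are polylogarithmic.

## 1 Introduction

Suppose that many clinics each want a diagnostic classifier, and that a few unknown combinations of the measurements would serve all of them. No clinic has enough patients to find these combinations alone. The clinics also see different populations, so a method for pooling their data should not need their inputs to look alike, or to look Gaussian.

Aliakbarpour, Bairaktari, Brown, Smith, Srebro and Ullman [ABB+24] studied a basic model of this situation. There is an unknown *representation* $B\in\mathbb R^{k\times d}$. Each task has its own input distribution on $\mathbb R^d$, called its *marginal*, and labels $x$ by $\operatorname{sign}(a\cdot Bx-\theta)$ for its own $a$ and $\theta$. A metalearner sees $n$ samples from each of $t$ random tasks. It must then learn a new task from $n_{\rm spec}$ samples.

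Learning a task in isolation takes $\Omega(d)$ samples. In contrast, [ABB+24] show that $n=k+2$ suffices given enough tasks, and that $t=O(d)$ suffices when $n=\tilde O(k/\varepsilon^2)$. These bounds rest on minimizing a nonconvex empirical error over $B$. Known efficient methods need a margin or well-behaved marginals (Section 1.2). This leaves the question:

> *Can an efficient algorithm benefit from a shared representation when every task has its own arbitrary marginal?*

We show that it can if the marginals are chosen without knowledge of a random representation. We also show that, under a cryptographic assumption, the same guarantee is impossible in the worst case.

### 1.1 Our Results and Techniques

All our results concern realizable tasks and improper metalearners, which return a procedure for learning new tasks.

**A polynomial-time metalearner.** In an *oblivious environment*, an adversary first fixes any distribution over marginals. The row space of $B$ is then drawn uniformly at random. Finally, the adversary chooses each task's classifier, knowing both $B$ and the task's marginal. The marginals may be discrete, heavy-tailed, degenerate or mutually singular.

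**Theorem 1.1** (see Theorem 5.1). *Oblivious environments can be metalearned to expected error $\varepsilon$ in time polynomial in $d$, $k$, $1/\varepsilon$ and the input precision, with*
$$t=O(d/\varepsilon)\qquad\text{and}\qquad n,\ n_{\rm spec}=\tilde O(k/\varepsilon^3).$$

The sample size per task does not depend on $d$. For constant $\varepsilon$, the bounds match the inefficient $t=O(d)$, $n=O(k)$ of [ABB+24] up to factors logarithmic in $k$. A total of $\Omega(dk)$ samples is necessary (Proposition 5.5).

The independence need not be exact. If each marginal is picked, after seeing $B$, from a list of $\Lambda$ candidates fixed in advance, then $k$ is replaced by $k+\ln\Lambda$. For spherically symmetric marginals the theorem covers *every* $B$, since the learner can rotate its inputs at random. It also gives an efficient multitask learner (Corollary 5.4).

**Random representations have a hidden margin.** A random $B$ does not create a margin in the usual sense. For example, if a marginal lies in a $k$-dimensional subspace, the adversary can choose any halfspace there.

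We show that low-dimensional structure is the only obstacle. Given any $n$ points, we rescale them so that their ridge leverage scores are nearly equal, and we split off a subspace of dimension $\tilde O(k/\varepsilon)$. With high probability over $B$, *all* halfspaces over $Bx$ then have margin $\tilde\Omega(\varepsilon/\sqrt k)$ on most of the points, measured against the images under $B$ of the remaining components (Theorem 4.2).

The reason is that equal leverage scores give the hypothesis of the Gaussian Brascamp–Lieb inequality. The values $a\cdot Bx_i$ may be strongly correlated, yet the number of them near any threshold obeys a Chernoff bound.

This margin turns the search for $B$ into a convex problem over positive definite matrices. We solve it in one pass over the tasks, with at most one rank-two update per task.

**Exactly $k+2$ samples per task.** With more tasks and more time, we attain the sample size in the main theorem of [ABB+24].

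**Theorem 1.2** (see Theorems 6.2 and 6.3). *One can metalearn to error $\varepsilon$ with $n=k+2$ and $n_{\rm spec}=O(k/\varepsilon)$:*

1. *in oblivious environments, in polynomial time for constant $k$ and $\varepsilon$;*
2. *in the worst case, in time $d^{O(k^4\log(dW))}\varepsilon^{-O(k)}$, if $B$ and the inputs have integer entries of magnitude at most $W$.*

Neither algorithm estimates $B$. Each uses linear programming to learn a rule that excludes one labeling of any $k+2$ points.

**Hardness in the worst case.** We do not expect Theorem 1.1 to extend to all environments.

**Theorem 1.3** (see Theorem 7.2). *Assume that Learning with Errors is subexponentially hard. Fix $\alpha\in(0,1)$ and let $k=\lceil(\log d)^\alpha\rceil$. No $\operatorname{poly}(d)$-time metalearner achieves worst-case error $0.49$ with $n_{\rm spec}\le2^{(\log d)^{1-\alpha}}$, whatever its values of $n$ and $t$.*

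The hard instances have polylogarithmic precision, so Theorem 1.2 solves them in quasi-polynomial time. We leave open whether the worst case admits polynomial time for every constant $k$.

### 1.2 Related Work

The closest work is [ABB+24], which builds on the model of Baxter [Bax00]. Alon, Hanneke, Moran and Shalit [AHMS24] characterize, for finite families, when empirical risk minimization succeeds with a bounded number of samples per task. These papers do not bound running time. Efficient algorithms have used one of two kinds of assumption.

**Well-behaved marginals.** Balcan, Blum and Vempala [BBV15] learn halfspaces in a shared subspace under isotropic log-concave marginals, solving some tasks from scratch. For regression, spectral and alternating methods work under isotropy and task diversity [TJJ21, TJNO21]. These results restrict the marginals and allow any $B$. Theorem 1.1 allows any marginals and averages over $B$.

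**Margin and norm bounds.** Bairaktari et al. [BBT+23] handle arbitrary marginals when the representation is a set of coordinates and the halfspaces have a margin. Convex feature learning [AEP08] has guarantees in terms of norms of the predictors [PM13, DSCP19]. We use the regularizer of [AEP08], but we prove the required margin instead of assuming it.

**Sources of our techniques.** Our rescaling is a ridge analogue of Forster's transform [For02, DKT21]. It is related to the row reweighting of [CLM+15] and uses ridge leverage scores [AM15]. Our update uses the LogDet divergence from metric learning [DKJ+07].

The polynomial in Section 6.2 is Newman's [New64]. It was used for intersections of halfspaces in [BRS95, KOS04]; see [APS26] for recent progress on that problem. The first step of our hardness proof follows lattice-based lower bounds for halfspaces [KS09, DKMR22, Tie23]. The second step uses the task classifier as an error-locator polynomial, which makes the tasks exactly realizable.

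## 2 Preliminaries

### 2.1 Notation

We assume $k\le d$, set $\operatorname{sign}(0)=+1$, and write $(z)_+=\max(z,0)$. For matrices, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. The notation $\tilde O(z)$ hides powers of $\log z$.

On a finite set, lowering a halfspace's threshold slightly preserves its labels and makes the separation strict. We use this without comment.

We describe algorithms in exact arithmetic, with eigendecompositions and convex quadratic programs as primitives. Section 5.3 comments on precision.

### 2.2 Background

**Fact 2.1** (Sauer–Shelah). *The signs of $N$ affine functions on an $r$-dimensional space form at most $(N+1)^r$ patterns.*

**Fact 2.2** [LM00]. *For $z\ge0$, $\Pr[\chi^2_k>2k+3z]\le e^{-z}$.*

**Fact 2.3** (Gaussian Brascamp–Lieb inequality [CDP15]). *Let $g$ be a centered Gaussian vector whose covariance satisfies $\Sigma\preceq q\cdot\operatorname{diag}(\Sigma)$, where $q\ge1$. For nonnegative measurable $f_i$,*
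$$\mathbb E\prod_if_i(g_i)\le\prod_i\big(\mathbb E f_i(g_i)^q\big)^{1/q}.$$

**Fact 2.4** (One-inclusion graph [HLW94]). *Let $Y\subseteq\{\pm1\}^N$ have VC dimension at most $r$. In time $\operatorname{poly}(N,|Y|)$ one can compute a rule for predicting each coordinate from the others that, for every $y\in Y$, errs on at most $r$ coordinates.*

**Fact 2.5** [Kan11]. *If $f$ is a polynomial of degree at most $j$ and $g,g'$ are $(1-\tau)$-correlated standard Gaussian vectors, then $\Pr[\operatorname{sign}f(g)\ne\operatorname{sign}f(g')]=O(j\sqrt\tau)$.*

## 3 Metalearning Models

A *task realizable by $B$* is a distribution over pairs $(x,\operatorname{sign}(a\cdot Bx-\theta))$, where $x$ is drawn from a marginal $\mu$ and $a\in\mathbb R^k$, $\theta\in\mathbb R$ are fixed. A *metadistribution* is a distribution over tasks.

**Definition 3.1** (Metalearning). A metalearner receives $n$ independent samples from each of $t$ independent tasks, and returns a *specialization algorithm*. That algorithm receives $n_{\rm spec}$ samples from a new task and predicts the label of one more input from it. The *error* is the overall probability of a wrong prediction. Running time includes prediction.

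A *worst-case* guarantee holds for every $B$ and every metadistribution over tasks realizable by $B$. This is the general metalearning model of [ABB+24], with the error measured in expectation.

**Definition 3.2** (Oblivious environments). An *environment* assigns to each $B$ a metadistribution $\mathfrak Q_B$ over tasks realizable by $B$. It is *$\Lambda$-oblivious* if there is a single distribution $\mathfrak M$ over marginals such that, for every $B$ and every event $\mathcal E$,
$$\Pr_{\mathfrak Q_B}[\mu\in\mathcal E]\le\Lambda\cdot\mathfrak M(\mathcal E).$$
It is *oblivious* if $\Lambda=1$. The error in an environment is averaged over $B$ with independent $N(0,1)$ entries.

Only the row space of $B$ matters, and it is uniformly random. The learner is given $k$ and an upper bound on $\Lambda$, but not $\mathfrak M$.

## 4 The Hidden Margin of a Random Representation

Fix $\varepsilon\in(0,1/2)$ and $\Lambda\ge1$. Sections 4 and 5 use the parameters
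$$\delta=\frac{\varepsilon^2}{\Lambda},\qquad\gamma=\frac{\varepsilon}{40},\qquad\kappa=2k+3\ln\frac{2n}{\delta},\qquad K=\frac{4\kappa}{\gamma^2},$$
$$m=\Big\lceil\frac4\varepsilon\Big(5k\ln n+\ln\frac2\delta\Big)\Big\rceil,\qquad p=\frac mn.$$
Here $n$ is the least positive even integer such that
$$\varepsilon n\ge10^5(K+m)\ln n.\tag{1}$$
Thus $n=\tilde O((k+\ln\Lambda)/\varepsilon^3)$. In this section, $x_1,\dots,x_n\in\mathbb R^d$ are arbitrary fixed points.

### 4.1 Balancing a Sample

Given positive scales $s=(s_1,\dots,s_n)$, let $\tilde X$ be the matrix with rows $\tilde x_i=s_ix_i$. Define
$$G=\tilde X\tilde X^\top,\qquad H=G(I+G)^{-1}.$$
The *ridge leverage score* of point $i$ is $H_{ii}=\tilde x_i^\top(I+\tilde X^\top\tilde X)^{-1}\tilde x_i$. We can make these scores nearly equal outside a set of low rank.

**Lemma 4.1.** *One can compute scales such that $H_{ii}\le p$ for all $i$, and the points indexed by $J=\{i:H_{ii}<p/4\}$ span at most $2m$ dimensions. For rational inputs this takes polynomial time.*

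*Proof.* Start with a common scale $s_0$ satisfying $s_0^2\|x_i\|^2\le p$ for all $i$. While the points in $J$ span more than $2m$ dimensions, double $s_i$ for every $i\in J$ and recompute $J$.

A round increases $\tilde X^\top\tilde X$ in the semidefinite order. So scores in $J$ grow by a factor of at most 4, and the other scores do not grow. Hence $H_{ii}\le p$ throughout. In particular $\operatorname{tr}H\le m$, so
$$G\text{ has at most }2m\text{ eigenvalues that are at least }1.\tag{2}$$

Let $\sigma>0$ be the smallest singular value of any linearly independent subset of the points. If $2m+1$ independent points all had $s_i\ge1/\sigma$, their principal submatrix of $G$ would be $\succeq I$. By interlacing, this contradicts (2). Every round therefore doubles some scale that is below $1/\sigma$. The number of rounds is at most $n\lceil(\log_2\frac1{\sigma s_0})_+\rceil$, which is polynomial in the bit length. ∎

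Let $U\subseteq\mathbb R^d$ be spanned by the eigenvectors of $\tilde X^\top\tilde X$ with eigenvalue at least 1, and let $\Pi$ project onto $U^\perp$. Define the *residuals*
$$r_i=\frac{\Pi\tilde x_i}{2\sqrt p}.$$
Since $(I+\tilde X^\top\tilde X)^{-1}\succeq\Pi/2$, we have $\|r_i\|^2\le H_{ii}/(2p)\le1/2$.

Define the *free subspace* $V\subseteq\mathbb R^n$ as the span of

- the vectors $\tilde Xu$ for $u\in U$,
- the vector $s$, and
- the vectors $\big(\mathbf 1\{i\in J\}(w\cdot x_i-\theta)\big)_{i\le n}$ for $w\in\mathbb R^d$ and $\theta\in\mathbb R$.

By (2) and Lemma 4.1, $\dim V\le4m+2$. Both $V$ and the residuals depend only on the unlabeled points.

### 4.2 The Margin Theorem

**Theorem 4.2.** *With probability at least $1-\delta$ over a Gaussian $B$, the following holds. For every labeling of the form $y_i=\operatorname{sign}(a\cdot Bx_i-\theta)$, there are $e\in V$ and a unit vector $\bar a\in\mathbb R^k$ such that $w=2B^\top\bar a/\gamma$ satisfies*
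$$\sum_{i=1}^n\big(1-y_i(e_i+r_i\cdot w)\big)_+\le\varepsilon n.$$

We first prove a Chernoff bound for correlated Gaussians.

**Lemma 4.3.** *Let $g\sim N(0,H/p)$. For each $i\notin J$, let $I_i$ be an interval of length at most $\varepsilon/8$. Let $N$ count the indices $i\notin J$ with $g_i\in I_i$. Then $\Pr[N\ge\varepsilon n]\le e^{-\varepsilon m/4}$.*

*Proof.* The coordinates outside $J$ have variance at least $1/4$, and their covariance is $\preceq I/p$. So Fact 2.3 applies with $q=4/p$. Their densities are at most 1, so $f_i(z)=\exp(\frac2q\mathbf 1\{z\in I_i\})$ satisfies
$$\mathbb Ef_i(g_i)^q\le1+e^2\varepsilon/8\le e^\varepsilon.$$
Hence $\mathbb Ee^{2N/q}\le e^{\varepsilon n/q}$. Markov's inequality gives $\Pr[N\ge\varepsilon n]\le e^{-\varepsilon n/q}=e^{-\varepsilon m/4}$. ∎

*Proof of Theorem 4.2.* Let $Z=\tilde XB^\top$. For a unit vector $a$ and $\theta\in\mathbb R$, call an index $i\notin J$ *close* if $|(Za-\theta s)_i|<\gamma\sqrt p$. We first show that, with probability $1-\delta$, no pair $(a,\theta)$ has more than $\varepsilon n$ close indices.

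The columns of $Z$ are independent with law $N(0,G)$, and $G\succeq H$. So we may write $Z=Z'+Z''$, where $Z'$ and $Z''$ are independent and have independent columns with laws $N(0,G-H)$ and $N(0,H)$. Condition on $Z'$. Then
$$\frac{Za-\theta s}{\sqrt p}=f+g(a),\qquad g(a)=\frac{Z''a}{\sqrt p}\sim N(0,H/p),$$
where $f$ lies in the span of $s$ and the columns of $Z'$. This is a fixed space of dimension at most $k+1$.

By Fact 2.2, all rows of $Z''/\sqrt p$ have norm at most $\sqrt\kappa$, except with probability $\delta/2$. We discretize $a$ and $f$ as follows.

- Take a $(\gamma/\sqrt\kappa)$-net of the unit sphere, of size at most $(3\sqrt\kappa/\gamma)^k\le n^k$.
- Cut the real line into cells at the points $j\gamma$, for integers $|j|\le\lceil\sqrt\kappa/\gamma\rceil+1$. By (1) there are fewer than $n$ cuts. By Fact 2.1, the list of cells containing $f_1,\dots,f_n$ takes at most $n^{2(k+1)}$ values.

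Suppose the row bound holds and $i$ is close. Let $a'$ be the net point nearest to $a$. Then $|f_i|<\sqrt\kappa+\gamma$, so $f_i$ lies in a cell of length $\gamma$. Also $|f_i+g_i(a')|<2\gamma$. Thus $g_i(a')$ lies in an interval of length $5\gamma=\varepsilon/8$ determined by that cell.

Apply Lemma 4.3 to every net point and every list of cells. The total failure probability is at most
$$\delta/2+n^{3k+2}e^{-\varepsilon m/4}\le\delta.$$

Now fix a labeling $y$. We may take $\|a\|=1$, since constant labelings arise from any unit vector and a large $|\theta|$. Put $\bar a=a$. Splitting $B^\top a$ along $U$ and $U^\perp$ gives
$$\frac{(Za-\theta s)_i}{\gamma\sqrt p}=e_i+r_i\cdot w\qquad\text{for some }e\in V.$$
This quantity has sign $y_i$. So outside $J$, the $i$-th loss is at most 1 if $i$ is close, and 0 otherwise.

Finally, $V$ contains a vector $e'$ supported on $J$ with $y_ie'_i>0$ for all $i\in J$. Adding a large multiple of $e'$ to $e$ removes the losses on $J$. ∎

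## 5 Metalearning in Polynomial Time

**Theorem 5.1** (Complete statement of Theorem 1.1). *There is a metalearner with error at most $\varepsilon$ in every $\Lambda$-oblivious environment that uses*
$$t=O(d/\varepsilon)\qquad\text{and}\qquad n,\ n_{\rm spec}=\tilde O\big((k+\ln\Lambda)/\varepsilon^3\big).$$
*Its running time is polynomial in $d$, $n$ and the input precision.*

We obtain error $258\varepsilon$ with the parameters of Section 4. Rescaling $\varepsilon$ then gives the theorem.

### 5.1 Learning a Metric

For a labeled sample $S$ of size $n$, compute $V$ and $r_1,\dots,r_n$ from its inputs. The *score* of a $d\times d$ matrix $M\succ0$ is
$$\ell_S(M)=\max_i r_i^\top Mr_i+\min_{e\in V,\ w\in\mathbb R^d}\left[\frac1{\varepsilon n}\sum_{i=1}^n\big(1-y_i(e_i+r_i\cdot w)\big)_++\frac{w^\top M^{-1}w}{K}\right].\tag{3}$$
The minimization is a convex quadratic program.

**The metalearner.** Start with $M_1=I$. For $j=1,\dots,t$, process the $j$-th task's sample $S_j$ as follows.

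1. Compute $\ell=\ell_{S_j}(M_j)$. If $\ell\le16$, set $M_{j+1}=M_j$.
2. Otherwise, let $r$ be a residual attaining the maximum in (3), and let $(e,w)$ attain the minimum. With $v=M_j^{-1}w/\sqrt K$, set
$$M_{j+1}^{-1}=M_j^{-1}+\frac{rr^\top-vv^\top}{2\ell}.$$

Output $\hat M=M_j$ for a uniformly random $j\in[t]$.

We compare the iterates with $M^*=I+B^\top B/\kappa$.

**Lemma 5.2.** *For any sequence of samples, every $M_j$ is positive definite, and the number of times Step 2 is executed is at most*
$$\frac{8\|B\|_F^2}{\kappa}+\frac14\sum_{j=1}^t\big(\ell_{S_j}(M^*)-4\big)_+.$$

*Proof.* Consider an execution of Step 2, and write $M=M_j$, $\ell^*=\ell_{S_j}(M^*)$ and $\nabla=rr^\top-vv^\top$. We claim that
$$\ell^*\ge\ell+\langle\nabla,M^*-M\rangle.\tag{4}$$
The maximum in (3) at $M^*$ is at least $r^\top Mr+\langle rr^\top,M^*-M\rangle$. For the minimum, let $L$ denote the first term in the brackets. For all $e'\in V$ and $w'$,
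$$L(e',w')\ge L(e,w)-\tfrac2K(w'-w)^\top M^{-1}w,$$
$$\tfrac1Kw'^\top(M^*)^{-1}w'\ge\tfrac2Kw'^\top M^{-1}w-v^\top M^*v.$$
The first inequality is the optimality condition for $(e,w)$, and the second follows by completing a square. The right sides sum to $L(e,w)+v^\top Mv-\langle vv^\top,M^*-M\rangle$. Since $v^\top Mv=w^\top M^{-1}w/K$, this proves (4).

Let $\Gamma=M^{1/2}\nabla M^{1/2}/(2\ell)$. Its nuclear norm is at most $(r^\top Mr+v^\top Mv)/(2\ell)\le1/2$. Hence $M_{j+1}^{-1}=M^{-1/2}(I+\Gamma)M^{-1/2}\succ0$.

Now use the nonnegative potential
$$\Phi(M)=\operatorname{tr}(M^{-1}M^*)-\ln\det(M^{-1}M^*)-d.$$
Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\begin{aligned}
\Phi(M_{j+1})-\Phi(M)&=\frac{\langle\nabla,M^*\rangle}{2\ell}-\ln\det(I+\Gamma)\\
&\le\frac{\langle\nabla,M^*-M\rangle}{2\ell}+\frac14\\
&\le\frac{\ell^*}{2\ell}-\frac14\ \le\ -\frac18+\frac{(\ell^*-4)_+}{32}.
\end{aligned}$$
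The last line uses (4) and $\ell>16$. Sum over the executions of Step 2 and use $\Phi(I)\le\|B\|_F^2/\kappa$. ∎

The next lemma is the only step that uses obliviousness. The rest of the analysis holds for every $B$.

**Lemma 5.3.** *In a $\Lambda$-oblivious environment, a sample $S$ from a random task satisfies $\mathbb E(\ell_S(M^*)-4)_+\le2\varepsilon$.*

*Proof.* Let $X$ denote the inputs of $S$. The maximum in (3) is at most $1+\max_i\|Br_i\|^2/\kappa$. The minimum is always at most $1/\varepsilon$, by taking $e=0$ and $w=0$.

If the conclusion of Theorem 4.2 holds, the minimum is at most 2. Indeed, $B(M^*)^{-1}B^\top\preceq\kappa I$, so the vector $w$ in that theorem has $w^\top(M^*)^{-1}w\le K$. Therefore
$$(\ell_S(M^*)-4)_+\le\xi(B,X):=\sum_i\Big(\frac{\|Br_i\|^2}{\kappa}-1\Big)_++\frac1\varepsilon\mathbf 1\{\text{the conclusion of Theorem 4.2 fails}\}.$$
The function $\xi$ does not involve the labels. For every fixed $X$, integrating Fact 2.2 gives
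$$\mathbb E_B\,\xi(B,X)\le\frac{3n}\kappa e^{-(\kappa-2k)/3}+\frac\delta\varepsilon\le\frac{2\delta}\varepsilon.$$
The joint law of $(B,X)$ is at most $\Lambda$ times a product law in which $B$ is Gaussian. So $\mathbb E\xi\le2\Lambda\delta/\varepsilon=2\varepsilon$. ∎

Since $\mathbb E\|B\|_F^2=dk$ and $\kappa\ge2k$, the two lemmas give
$$\frac1t\sum_{j=1}^t\Pr[\ell_{S_j}(M_j)>16]\le\frac{4d}t+\frac\varepsilon2.\tag{5}$$

### 5.2 Specialization

The specialization algorithm receives a matrix $M$, a test input, and $n-1$ labeled examples.

1. Choose a uniformly random set $T\subseteq[n]$ of size $n/2$ and a uniformly random $i_0\notin T$. Put the test input in position $i_0$ and the examples in the other positions.
2. Compute $V$ and the residuals from all $n$ inputs.
3. Find $(e,w)$ minimizing the bracket in (3), with the sum restricted to $i\in T$. Break ties without reference to $i_0$.
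4. Predict $\operatorname{sign}(e_{i_0}+r_{i_0}\cdot w)$.

Together with the test label, the $n$ positions form an i.i.d. sample $S$ that is independent of $(T,i_0)$.

**Claim.** *For fixed $S$ and $M$ with $\ell_S(M)\le16$, the prediction is wrong with probability at most $257\varepsilon$.*

*Proof.* The optimum in Step 3 is at most 16. So the losses on $T$ sum to at most $16\varepsilon n$, and $\omega=M^{-1/2}w$ has $\|\omega\|^2\le16K$. The vectors $\rho_i=M^{1/2}r_i$ have norm at most 4, and $\rho_i\cdot\omega=r_i\cdot w$.

We discretize $\omega$ by a Perceptron argument, as in [Zha02]. Start with $\hat\omega=0$. While some $i$ has $|\rho_i\cdot(\omega-\hat\omega)|>1/4$, add $\pm\rho_i/64$ to $\hat\omega$, using the sign of that inner product. Each step decreases $\|\omega-\hat\omega\|^2$ by at least $1/256$. So the final $\hat\omega$ is one of at most $(2n+1)^{4096K}$ vectors determined by $S$ and $M$.

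Let $A=\{i:y_i(e_i+\rho_i\cdot\hat\omega)\le1/4\}$. This set contains every misclassified index. Each index in $A$ has loss at least $1/2$, so $|A\cap T|\le32\varepsilon n$. By Fact 2.1 and (1), $A$ belongs to a family that does not depend on $T$ and has size at most
$$(2n+1)^{4096K}(n+1)^{4m+2}\le e^{\varepsilon n}.$$

For a fixed set $A$ with $|A|\ge128\varepsilon n$, Hoeffding's inequality for sampling without replacement gives
$$\Pr\big[|A\cap T|\le|A|/4\big]\le e^{-|A|/8}\le e^{-16\varepsilon n}.$$
So our set has $|A|<128\varepsilon n$, except with probability $e^{-15\varepsilon n}\le\varepsilon$. In that case $i_0\in A$ with probability at most $256\varepsilon$. ∎

### 5.3 Proof of Theorem 5.1

Take $t=\lceil8d/\varepsilon\rceil$. Given $B$, the sample $S_j$ is independent of $M_j$ and has the law of a sample $S$ from a new task. So (5) gives $\Pr[\ell_S(\hat M)>16]\le\varepsilon$. By the Claim, the error is at most $258\varepsilon$.

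Each training task and each prediction needs one call to Lemma 4.1, one eigendecomposition and one quadratic program. ∎

Polynomially many bits of precision suffice. The proof uses only $\dim U\le2m$ and $\|r_i\|\le1$, which leaves room to compute $U$ approximately. Each update changes $M_j$ by a factor of at most 2 in the semidefinite order, so its eigenvalues stay in $[2^{-t},2^t]$ and rounding changes $\Phi$ negligibly.

**Corollary 5.4** (Multitask learning). *Fix any marginals $\mu_1,\dots,\mu_t$, draw a Gaussian $B$, and then choose any $t$ halfspaces over $Bx$. A polynomial-time algorithm achieves expected average error $\varepsilon+4d/t$ on these tasks from $\tilde O(k/\varepsilon^3)$ samples per task.*

*Proof.* The bound on $\mathbb E_B\,\xi$ holds for every $X$, so (5) remains valid. Specialize to task $j$ using $M_j$, which depends only on earlier tasks. Apply the Claim and rescale $\varepsilon$. ∎

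### 5.4 A Lower Bound on the Total Sample Size

**Proposition 5.5.** *Any metalearner with error at most $1/4$ in all oblivious environments has $nt+k\,n_{\rm spec}=\Omega(dk)$.*

*Proof.* Let every marginal be $N(0,I)$, and label each task by a uniformly random row $b_j$ of $B$. Train the metalearner and specialize once to each row. Let $g_j:\mathbb R^d\to[-1,1]$ be the resulting mean prediction. The sum
$$C=\sum_{j=1}^k\mathbb E_x\big[g_j(x)\operatorname{sign}(b_j\cdot x)\big]$$
has expectation at least $k/2$.

Fix the sampled inputs, the row indices and the training coins, all of which are independent of $B$. Then $(g_1,\dots,g_k)$ takes at most $2^R$ values, where $R=nt+k\,n_{\rm spec}$ is the number of labels.

For each fixed value, the terms of $C$ are independent, and the $j$-th is an odd, 1-Lipschitz function of $b_j/\|b_j\|$. By concentration on the sphere, their sum is centered and subgaussian with variance proxy $O(k/d)$. Maximizing over the $2^R$ values gives $\mathbb EC=O(\sqrt{Rk/d})$, so $R=\Omega(dk)$. ∎

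## 6 Metalearning with $k+2$ Samples per Task

In this section $n=k+2$, and we write a sample as $S=(X,y)$ with $y\in\{\pm1\}^n$. Set
$$N=\lceil2(k+1)/\varepsilon\rceil,\qquad\eta=\varepsilon/(2N^n).$$
Call a feature map $\Psi(X,y)\in\mathbb R^R$ *zero-sum* if $\sum_y\Psi(X,y)=0$ for every $X$. The map may be randomized, with fresh coins for each tuple $X$ that are shared by its labelings.

**Lemma 6.1.** *Suppose that $\Psi$ is zero-sum and that some vector $v$, depending only on $B$, satisfies $\mathbb E(1-v\cdot\Psi(S))_+\le\eta/2$. Then one can metalearn to error $\varepsilon$ with $t=O(R/\eta^2)$ and $n_{\rm spec}=N-1$. The running time is polynomial in $R$, $N^k$ and the cost of evaluating $\Psi$.*

*Proof.* Find $\hat v$ minimizing $\sum_j(1-\hat v\cdot\Psi(S_j))_+$ by linear programming. The expected fraction of training tasks with $\hat v\cdot\Psi(S_j)\le0$ is at most $\eta/2$. Uniform convergence for halfspaces in $\mathbb R^R$ gives, for a new task,
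$$\Pr[\hat v\cdot\Psi(S)\le0]\le\eta/2+O(\sqrt{R/t})\le\eta.$$

To specialize, insert the test input at a random position among the $N-1$ examples. Let $Y$ be the set of labelings of these $N$ points for which $\hat v\cdot\Psi>0$ on every subsequence of length $n$. By a union bound, the true labeling lies in $Y$ with probability at least $1-\varepsilon/2$.

Since $\Psi$ is zero-sum, every subsequence has an excluded labeling. So $Y$ has VC dimension at most $k+1$. The same holds for the admissible labelings of every prefix, so we can list $Y$ in $N^{O(k)}$ steps by adding one point at a time. Predicting by Fact 2.4 gives error at most $\varepsilon/2+(k+1)/N\le\varepsilon$. ∎

Both of our feature maps come from affine dependencies. Let $Z$ be the $n\times(k+1)$ matrix with rows $(Bx_i,1)$. Every $(j+1)\times j$ submatrix defines a *cofactor vector* $\lambda\in\mathbb R^n$ of *order $j$*. Its entries on the chosen rows are the $j\times j$ minors obtained by deleting one row, with alternating signs. Its other entries are zero.

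Cofactor vectors of order above $\operatorname{rank}Z$ vanish. Those of order exactly $\operatorname{rank}Z$ satisfy $\lambda^\top Z=0$, and at least one of them is nonzero because $n>\operatorname{rank}Z$. If $y$ is realizable by $B$, some $c$ has $y_i(Zc)_i>0$ for all $i$. Expanding $\lambda^\top Zc=0$ shows that
$$\text{every nonzero }\lambda\text{ of order }\operatorname{rank}Z\text{ has }y_i\lambda_i<0\text{ for some }i.\tag{6}$$

### 6.1 Oblivious Environments

**Theorem 6.2.** *For constant $k$ and $\varepsilon$, oblivious environments can be metalearned to error $\varepsilon$ in polynomial time, with $n=k+2$ and $n_{\rm spec}=O(k/\varepsilon)$.*

*Proof.* Let $\lambda$ be the first nonzero cofactor vector of order $\operatorname{rank}Z$, in some fixed ordering. Define
$$f_{X,y}(B)=1-2^n\,\mathbf 1\{y=\operatorname{sign}(\lambda)\}.$$
These functions sum to zero over $y$. By (6), $f_{X,y}(B)=1$ whenever $y$ is realizable by $B$.

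For fixed $X$ and $y$, the function $f_{X,y}$ is determined by the signs of $O_k(1)$ polynomials in $B$ of degree at most $k+1$. These are the minors of $Z$ and their negatives. Let $B'$ be $(1-1/D)$-correlated with $B$. The Hermite weight of $f_{X,y}$ above degree $D$ is at most
$$\mathbb E\big(f_{X,y}(B)-f_{X,y}(B')\big)^2=O_k(D^{-1/2})$$
by Fact 2.5, uniformly in $X$.

Let $h(B)$ list the $R\le(kd+1)^D$ orthonormal Hermite polynomials of degree at most $D$. Let $\Psi(X,y)$ be the average of $f_{X,y}(B_i)h(B_i)$ over $Q$ fresh Gaussian matrices $B_i$. This map is zero-sum, and for every $X$ and $y$,
$$\mathbb E\big(h(B)\cdot\Psi(X,y)-f_{X,y}(B)\big)^2\le O_k(D^{-1/2})+4^nR/Q.$$
Choose $D=O_{k,\varepsilon}(1)$ and $Q=O_{k,\varepsilon}(R)$ so that the right side is at most $(\eta/2^{n+1})^2$.

The loss of $v=h(B)$ on any realizable sample is at most $\sum_y|h(B)\cdot\Psi(X,y)-f_{X,y}(B)|$. Since $X$ is independent of $B$, its expectation is at most $\eta/2$. Apply Lemma 6.1. ∎

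### 6.2 The Worst Case

**Theorem 6.3.** *Suppose that $B$ and all inputs have integer entries of magnitude at most $W\ge2$. Then one can metalearn to worst-case error $\varepsilon$ with $n=k+2$ and $n_{\rm spec}=O(k/\varepsilon)$. The number of tasks and the running time are $(2d)^{O(k^4\log(dW))}\varepsilon^{-O(k)}$.*

*Proof.* The entries of cofactor vectors are integers of magnitude at most $\Delta=((k+1)dW^2)^{k+1}$. Define
$$g(z)=\prod_{j=0}^{\lceil\log_2\Delta\rceil}(z+2^j)^{2n}.$$
This polynomial is nonnegative, and it is positive for $z\ge0$. For $1\le z\le\Delta$, every ratio $|2^j-z|/(2^j+z)$ is at most 1, and one of them is at most $1/3$. So $g(-z)\le9^{-n}g(z)$.

For a cofactor vector $\lambda$, set
$$F_\lambda(y)=2^{-n}\sum_{y'}\prod_ig(y'_i\lambda_i)-\prod_ig(y_i\lambda_i).$$
This sums to zero over $y$ and vanishes when $\lambda=0$. If some $y_i\lambda_i<0$, then $F_\lambda(y)>0$, as the term $y'=\operatorname{sign}(\lambda)$ shows.

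Let $F(X,y)=\sum_\lambda C^{\operatorname{order}(\lambda)}F_\lambda(y)$, with one term for each submatrix. Consider a realizable sample. The terms of order above $\operatorname{rank}Z$ vanish, and those of order $\operatorname{rank}Z$ have a positive sum by (6). There are finitely many samples, so for large $C$ we have $F\ge1$ on all realizable ones.

The degree of $F$ in $X$ is at most $D=O(k^4\log(dW))$. Let $\Psi(X,y)$ list all products of a monomial in $X$ of degree at most $D$ with a nonconstant parity of $y$. This map is zero-sum and has dimension at most $2^n(nd+1)^D$. Also $F=v\cdot\Psi$ for some $v$, which therefore has zero loss. Apply Lemma 6.1. ∎

## 7 Hardness in the Worst Case

For a dimension $\nu$, let $q$ be the power of two in $[\nu^3,2\nu^3)$, and fix a uniformly random secret $s\in\{0,1\}^\nu$. A *Learning with Errors (LWE) sample* [Reg09] is a pair $(u,\ u\cdot s+e\bmod q)$. Here $u$ is uniform in $\mathbb Z_q^\nu$, and $e$ is a discrete Gaussian of width $\nu$.

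**Assumption 7.1.** For every constant $\beta>0$, no algorithm running in time $2^{\nu^{1-\beta}}$ distinguishes a stream of LWE samples from a uniform stream with constant advantage.

This is subexponential LWE with binary secrets. Restricting to binary secrets costs a logarithmic factor in the dimension [BLP+13].

**Theorem 7.2.** *Under Assumption 7.1, fix $\alpha\in(0,1)$ and let $k=\lceil(\log d)^\alpha\rceil$. No $\operatorname{poly}(d)$-time metalearner with $n_{\rm spec}\le2^{(\log d)^{1-\alpha}}$ has worst-case error at most $0.49$. This holds even when $B$ and the inputs have integer entries of $O(\log^2d)$ bits.*

*Proof.* Let $\beta=\alpha/4$, and for large $\nu$ set
$$L=\lceil\nu^{1-\beta}\rceil,\qquad c=\lceil\nu^{2\beta}\rceil,\qquad N=\big\lfloor\exp(\nu^{1-2\beta}/18)\big\rfloor.$$

*Step 1: one halfspace with rare errors.* Given a pair $(u,v_0)$ from the stream, draw a uniform label $y$ and let $v=v_0+\frac q2\mathbf 1\{y=-1\}\bmod q$. Represent all residues in $[-q/2,q/2)$, and let $\zeta=v-u\cdot s$ over the integers.

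For an LWE sample with $|e|<q/4$, we have $y\cos(2\pi\zeta/q)>0$. If also $|\zeta|<Lq/2$, then $y$ is the sign of the odd integer
$$z=1+2\prod_{j=0}^{L-1}\Big(\big((2j+1)q/4\big)^2-\zeta^2\Big).$$
By Hoeffding's inequality for $u\cdot s$ and the Gaussian tail of $e$,
$$\Pr[y\ne\operatorname{sign}z]\le2e^{-L^2/(8\nu)}+e^{-\nu}\le\exp(-\nu^{1-2\beta}/9)=:\eta.$$
Moreover $z=b\cdot\phi$, where $\phi=(1,u,v)^{\otimes2L}$ and $b$ is an integer vector depending only on $s$.

*Step 2: exactly realizable tasks.* Generate $N$ pairs $(\phi_i,y_i)$ as above, and write $z_i=b\cdot\phi_i$. A task is the uniform distribution on the $N$ labeled points
$$\big(\phi_i\otimes(1,i,\dots,i^{2c}),\ y_i\big),\qquad i\in[N].$$
The dimension is $d=(2c+1)(\nu+2)^{2L}$. The representation $B=b^\top\otimes I_{2c+1}$ maps the $i$-th point to $z_i\cdot(1,i,\dots,i^{2c})$.

Let $D=\{i:y_i\ne\operatorname{sign}z_i\}$. If $|D|\le c$, let $a$ be the coefficient vector of the polynomial
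$$i\mapsto\prod_{j\in D}\big((i-j)^2-\tfrac14\big).$$
On the integers, this polynomial is negative on $D$ and positive elsewhere. Since every $z_i$ is nonzero, $\operatorname{sign}(a\cdot Bx)$ labels the whole task correctly.

We have $\Pr[|D|>c]\le(N\eta)^c=2^{-\Omega(\nu)}$. Let $\mathfrak Q_s$ be the law of the task conditioned on $|D|\le c$. Every task in its support is realizable by $B$.

*Step 3: parameters.* We have $\log d=\Theta(\nu^{1-\beta}\log\nu)$. Hence $2c+1\le k$, and we pad $B$ with zero rows. Also $n_{\rm spec}=o(N)$. All entries have $O(L\log\nu+c\log N)=O(\nu)=O(\log^2d)$ bits.

*Step 4: the distinguisher.* Suppose the metalearner exists. Build $t+1\le\operatorname{poly}(d)$ tasks from the stream. Train on $t$ of them, specialize to the last, and test on one random point of the last. Stop the learner if it exceeds its time bound, and accept if it predicts correctly.

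On an LWE stream, the tasks are within total variation distance $(t+1)2^{-\Omega(\nu)}=o(1)$ of independent draws from $\mathfrak Q_s$. So we accept with probability at least $0.51-o(1)$.

On a uniform stream, the labels are independent fair signs given all the inputs. The test point appears among the specialization samples with probability at most $n_{\rm spec}/N$. So we accept with probability at most $1/2+o(1)$.

The running time is $\operatorname{poly}(d,N)\le2^{\nu^{1-\beta/2}}$, which contradicts Assumption 7.1. ∎

## References

[ABB+24] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT 2024.

[AEP08] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.

[AHMS24] Y. Alon, S. Hanneke, S. Moran, U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898.

[AM15] A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS 2015.

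[APS26] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700.

[Bax00] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[BBT+23] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. COLT 2023.

[BBV15] M.-F. Balcan, A. Blum, S. Vempala. Efficient representations for lifelong learning and autoencoding. COLT 2015.

[BLP+13] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC 2013.

[BRS95] R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.

[CDP15] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015.

[CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.

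[DKJ+07] J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. ICML 2007.

[DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS 2022.

[DKT21] I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS 2021.

[DSCP19] G. Denevi, D. Stamos, C. Ciliberto, M. Pontil. Online-within-online meta-learning. NeurIPS 2019.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[Kan11] D. Kane. The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions. *Computational Complexity*, 2011.

[KOS04] A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. *JCSS*, 2004.

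[KS09] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.

[LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

[New64] D. J. Newman. Rational approximation to |x|. *Michigan Mathematical Journal*, 1964.

[PM13] M. Pontil, A. Maurer. Excess risk bounds for multitask learning with trace norm regularization. COLT 2013.

[Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

[Tie23] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.

[TJJ21] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML 2021.

[TJNO21] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Statistically and computationally efficient linear meta-representation learning. NeurIPS 2021.

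[Zha02] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
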